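# A Short Proof of the $O(n^{1.5}d)$ Bound for the Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quimper, López-Ortiz, van Beek, and Golynski showed that domain consistency can be enforced in $O(n^{1.5}d)$ steps on a global cardinality constraint (*gcc*) with $n$ variables, $d$ values, and given lower and upper bounds. We give a short proof of this theorem. We pad the constraint so that each value has one exact quota, and we let the values bid for variables in a fixed order. On a satisfiable constraint, at most $\sqrt n$ graph searches then complete a solution. The only result used without proof is that strongly connected components can be computed in linear time.

## 1 Introduction

Rosters and timetables often limit, from below and from above, how often each value may be used. The global cardinality constraint (*gcc*) expresses these limits. A propagator for domain consistency must delete from each domain exactly the values that the variable takes in no solution of the constraint.

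Régin [15] does this in $O(n^2d)$ steps with a flow and the strongly connected components of its residual graph. Quimper et al. [14] obtain $O(n^{1.5}d)$, the main result of their paper and the one we reprove. They compute two capacitated matchings by simulating the Hopcroft–Karp algorithm [5] on a graph with duplicated values. They prune once for each matching, and invoke a theorem from [13] that the lower and upper bounds can be filtered separately.

Shorter routes can be assembled from the literature. One can keep Régin's pruning and find his flow faster, first meeting the lower bounds and then assigning the remaining variables. (Katriel and Thiel [6] already quote $O(n^{1.5}d)$ for Régin's algorithm.) With the capacitated matching algorithm of Katrenič and Semanišin [7], one must prove that distances never decrease, that each phase lengthens the shortest augmenting path, and that a phase takes linear time. With distance labels, as in Ahuja and Orlin [1] or Goldberg and Kennedy [4], one must keep the labels valid and amortize the work between relabelings. Almost-linear flow algorithms [3] are asymptotically faster but much harder to prove correct.

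Our proof shortens these arguments in three places.

1. A padding step replaces the two bounds on each value by one quota. There is then one assignment to compute, one graph to prune, and no separation theorem.
2. A loop with a two-line body replaces the phases. It computes no shortest paths or layered graphs, and its running time is the total length of queues fixed in advance.
3. One decomposition lemma shows that augmenting paths exist, that few are needed, and that the pruning is correct.

The ingredients have earlier sources. Padding is the usual slack device of transportation problems, and our extra value corresponds to the terminal adjacent to the values in Régin's network. The decomposition lemma is classical flow decomposition, the pruning rule is Régin's, and the threshold $\sqrt n$ is Hopcroft and Karp's. Stopping a labeling method early and finishing with ordinary searches appears in [1].

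The bidding loop is a version without preferences of the proposal algorithms with promotion of Király [9] and Kavitha [8], and Lemma 3 adapts Kavitha's level argument. The closest algorithm is that of Nasre and Nimbhorkar [11], who meet lower quotas using up to $n+2$ levels in $O(n^2d)$ steps. Konrad et al. [10] prove a similar bound on path lengths for the auction of Assadi, Liu, and Tarjan [2].

Our contribution is the combination. It works because a path meets the padding in at most two arcs, so about $\sqrt n$ levels suffice even though the padding may add $nd$ variables.

## 2 Problem Definition

Let $X$ be a set of $n\ge 1$ variables and let $D=\{1,\dots,d\}$ be the set of values. Each variable $x$ has a nonempty domain $dom(x)\subseteq D$, given as a list. We write $m=\sum_{x\in X}|dom(x)|$, so that $n\le m\le nd$. Each value $v$ has two non-negative integer bounds $l_v$ and $u_v$. Steps are counted on a unit-cost RAM.

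An *assignment* $t$ of a set of variables gives each of them a value $t[x]\in dom(x)$. The *load* $c_t(v)$ is the number of variables with $t[x]=v$. A *solution* of the *gcc* is an assignment $t$ of $X$ with $l_v\le c_t(v)\le u_v$ for all $v\in D$.

**Definition 1 (Support).** *A value $v\in dom(x)$ is* supported *for $x$ if $t[x]=v$ in some solution $t$.*

**Definition 2 (Domain Consistency).** *The* gcc *is* domain consistent *if every value in every domain is supported.*

Deleting an unsupported value destroys no solution. Domain consistency is therefore enforced by deleting all unsupported values at once, or by reporting that there is no solution.

Our graphs are directed and may have loops and parallel arcs. Paths and cycles are always simple, and a loop counts as a cycle. We use Tarjan's result [12] that the strongly connected components of a graph with $N$ nodes and $M$ arcs can be found in $O(N+M)$ steps.

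## 3 Domain Consistency

We prove the bound of [14] in a form that also accounts for sparse domains.

**Theorem 1.** *Given a* gcc*, a deterministic algorithm either reports correctly that it has no solution or deletes exactly the unsupported values. It takes $O(\sqrt n\,(m+d))$ steps, and hence $O(n^{1.5}d)$ steps.*

### 3.1 Making the Cardinalities Exact

If $u_v$ exceeds the number of domains containing $v$, we lower it to that number. This preserves the solutions and gives $\sum_v u_v\le m$. If now $l_v>u_v$ for some $v$, or if $\sum_v l_v>n$, we report that there is no solution.

Otherwise we add one new value $*$. For each $v\in D$ we add $u_v-l_v$ new variables with domain $\{v,*\}$, called the *fillers* of $v$. Let $X'$ and $D'$ be the enlarged sets of variables and values. The domains now have total size at most $3m$. We give the values the *quotas*

$$q_v=u_v\quad(v\in D),\qquad q_*=n-\sum_{v\in D}l_v .$$

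Under an assignment $t$ of $X'$, a value $v\in D'$ is *short* if $c_t(v)<q_v$ and *overfull* if $c_t(v)>q_v$. The *deficit* of $t$ is

$$\Delta(t)=\sum_{v\text{ short}}\bigl(q_v-c_t(v)\bigr).$$

We call $t$ *exact* if every load equals its quota. The loads and the quotas both sum to $|X'|$, so $t$ is exact if and only if $\Delta(t)=0$.

**Lemma 1.** *An assignment of $X$ is a solution if and only if it extends to an exact assignment of $X'$.*

*Proof.* $\Longleftarrow$ A value $v\in D$ is taken by $u_v$ variables, of which between $0$ and $u_v-l_v$ are fillers. So between $l_v$ and $u_v$ of them belong to $X$.

$\Longrightarrow$ Given a solution $t$, assign $u_v-c_t(v)$ fillers of $v$ to $v$ and the other $c_t(v)-l_v$ to $*$. Then $v$ has load $u_v$, and $*$ has load $\sum_{v\in D}(c_t(v)-l_v)=q_*$. □

From now on, assignments are assignments of $X'$.

### 3.2 Paths in a Graph of Values

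An assignment $t$ defines a graph $G_t$ with node set $D'$. For each $x\in X'$ and each $v\in dom(x)$, it has an arc $v\to t[x]$ labeled $x$. The arc says that $v$ could take $x$ away from $t[x]$. There are at most $3m$ arcs. An *augmenting path* is a path from a short value to an overfull value.

All arcs labeled $x$ enter the same node, so the labels on a path or cycle are distinct. To *shift* along a path or cycle is to reassign each of its labels to the tail of its arc. A node on it gains a variable through its outgoing arc and loses one through its incoming arc. Hence shifting along a cycle preserves all loads, and shifting along an augmenting path lowers the deficit by one.

**Lemma 2.** *Let $t$ be an assignment and $s$ an exact assignment. For each $x\in X'$, take the arc $s[x]\to t[x]$ labeled $x$ in $G_t$. These arcs can be partitioned into cycles and exactly $\Delta(t)$ augmenting paths.*

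*Proof.* Consider only these arcs, and define the *balance* of a node as its out-degree minus its in-degree. Initially $v$ has balance $q_v-c_t(v)$. Remove cycles until none remains. This changes no balance.

While arcs remain, remove a path that cannot be extended at either end and has at least one arc. Since the graph is acyclic, the first node of this path has no incoming arc and the last has no outgoing arc. The removal thus lowers one positive balance by one, raises one negative balance by one, and changes no other.

Balances only move toward zero, so each removed path leads from a short value to an overfull one. All balances end at zero, so the number of paths is the sum of the initial positive balances, which is $\Delta(t)$. □

### 3.3 Reducing the Deficit

Let $K=\lceil\sqrt n\,\rceil+1$. Each value $v\in D'$ receives a queue $Q_v$ of *bids*. It contains all pairs $(x,k)$ with $x\in X'$, $v\in dom(x)$, and $1\le k\le K$, in non-decreasing order of $k$. Thus $v$ bids 1 for each variable it could take, then 2 for each, and so on. A value bids only while it is short, and a variable goes to the highest bidder.

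```
t ← any assignment
level(x) ← 0 for all x in X'
while some short value v has a nonempty queue do
    remove the first bid (x, k) from Q_v
    if k > level(x) then { level(x) ← k;  t[x] ← v }
```
**Algorithm 1:** Computes an assignment whose augmenting paths are all long.

The queues contain at most $3mK$ bids, and each iteration consumes one. We keep the loads in counters, and the short values with nonempty queues in a doubly linked list. An iteration affects at most two values, so it takes constant time. Algorithm 1 therefore takes $O(Km+d)$ steps. To keep the space linear, $Q_v$ can be stored as a counter $k$ and a pointer into the list of variables whose domains contain $v$.

**Lemma 3.** *When Algorithm 1 stops, every augmenting path in $G_t$ has at least $K+1$ arcs.*

*Proof.* Say that a value has *made* a bid once the bid has left its queue. The last line of the algorithm gives two facts.

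- (a) If some value has made the bid $(x,k)$, then $level(x)\ge k$.
- (b) If $level(x)=k\ge1$, then $t[x]$ has made the bid $(x,k)$.

Let $v_0\to\dots\to v_r$ be an augmenting path with labels $x_1,\dots,x_r$. Thus $v_{i-1}\in dom(x_i)$ and $v_i=t[x_i]$.

*The first label has level $K$.* The value $v_0$ is short, so its queue is empty. It has made the bid $(x_1,K)$, and (a) applies.

*The level drops by at most one from $x_i$ to $x_{i+1}$.* Let $k=level(x_i)$. There is nothing to prove if $k\le1$. Otherwise $v_i$ has made the bid $(x_i,k)$ by (b). It has then also made the bid $(x_{i+1},k-1)$, which comes earlier in its queue, and (a) applies.

*The last label has level $0$.* A value gains variables one at a time and only while short, so a value that has been short never becomes overfull. Hence $v_r$ has made no bid, and (b) gives $level(x_r)=0$.

Together these statements give $r-1\ge K$. □

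**Lemma 4.** *If an exact assignment exists, then Algorithm 1 stops with $\Delta(t)\le\sqrt n$.*

*Proof.* Lemma 2 gives $\Delta(t)$ augmenting paths, no two of which share a label. A path has no loops, so each of its arcs labeled by a filler has $*$ as an endpoint. A path has at most two such arcs. By Lemma 3, each of the paths therefore has at least $K-1\ge\sqrt n$ labels in $X$. Hence $\Delta(t)\sqrt n\le n$. □

### 3.4 Pruning the Domains

**Lemma 5.** *Let $t$ be exact, $x\in X$, and $v\in dom(x)$. Then $v$ is supported for $x$ if and only if $v$ and $t[x]$ lie in the same strongly connected component of $G_t$.*

*Proof.* $\Longleftarrow$ The arc $v\to t[x]$ labeled $x$ lies on a cycle. Shifting along this cycle gives an exact assignment in which $x$ takes $v$. By Lemma 1, its restriction to $X$ is a solution.

$\Longrightarrow$ By Lemma 1, some exact assignment $s$ has $s[x]=v$. Since $\Delta(t)=0$, Lemma 2 places the arc $v\to t[x]$ on a cycle. □

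The complete propagator has four steps.

1. Pad the constraint as in Section 3.1.
2. Run Algorithm 1.
3. Repeat $\lfloor\sqrt n\rfloor$ times: build $G_t$, search it from all short values at once, and shift along one augmenting path if there is one.
4. If $\Delta(t)>0$, report that there is no solution. Otherwise compute the strongly connected components of $G_t$. For each $x\in X$, delete from $dom(x)$ the values outside the component of $t[x]$.

*Proof of Theorem 1.* Steps 1 and 4 and each repetition in Step 3 take $O(m+d)$ steps, and Step 2 takes $O(Km+d)$. The total is $O(\sqrt n\,(m+d))$ on every input.

If the *gcc* has no solution, then either Step 1 reports this, or Lemma 1 shows that no assignment is exact and Step 4 reports it.

If the *gcc* has a solution, then an exact assignment exists by Lemma 1. Step 2 leaves a deficit of at most $\sqrt n$ by Lemma 4. While the deficit is positive, Lemma 2 supplies an augmenting path, so each repetition in Step 3 lowers it by one. Thus $t$ is exact in Step 4, and by Lemma 5 the deleted values are exactly the unsupported ones. □

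*Example.* Let $dom(x_1)=\{1\}$, $dom(x_2)=\{1,2\}$, and $dom(x_3)=\{2,3\}$. Give the values $1,2,3$ the bounds $[0,1]$, $[0,2]$, and $[1,1]$. Value 1 has one filler, value 2 has two, and $q_*=2$. An exact assignment sets $t[x_i]=i$, assigns one filler to 2, and assigns the other two to $*$. The components of $G_t$ are $\{1\}$, $\{2,*\}$, and $\{3\}$. The same test deletes 1 from $dom(x_2)$, as an upper bound requires, and 2 from $dom(x_3)$, as a lower bound requires.

### 3.5 Dynamic Case

The incremental bound of [14] follows as well. Suppose that after a successful propagation, other constraints make $\delta\ge1$ deletions from the domains of $X$. If a domain becomes empty, there is no solution. Otherwise we keep the padding and the exact assignment $t$, and give each variable that lost its value any remaining one. The deficit is then at most $\delta$. Running Step 3 with $\delta$ repetitions and then Step 4 restores domain consistency, or detects failure, in $O(\delta nd)$ steps.

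## 4 Conclusions

We reproved the $O(n^{1.5}d)$ bound for domain consistency of the *gcc*, for arbitrary lower and upper bounds and arbitrary domains. Once the cardinalities are exact, the proof rests on two facts: an assignment differs from an exact one by cycles and augmenting paths, and after the bidding every augmenting path is long.
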